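# Rectifier Networks Have a Complete Set of Local Symmetries If and Only If They Are Piecewise Linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functionally equivalent tanh networks are connected by local rewrite rules, and so are functionally equivalent ReLU networks. We determine which rectifier networks share this property. If all building blocks are piecewise linear, rules in three variables suffice. Otherwise, no set of rules in a bounded number of variables suffices, even if it is infinite. This covers ELU, SELU, hard-swish, and squared ReLU, as well as ReLU combined with softmax, normalization, or gating. If the rectifier has a kink, networks with $n$ inputs require rules in $n-O(1)$ variables. The proofs read networks as logical formulae and evaluate them on infinitesimal truth values.

## I. Introduction and Contributions

Deep neural networks with different weights and architectures can realize the same function. Describing all such coincidences is the identifiability problem, posed for general nonlinearities in [1]. A satisfactory answer is a list of local symmetries that connect any two equivalent networks. Lists of this kind also drive optimizers for computational graphs [2].

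For tanh networks, the identity $\tanh(-x)=-\tanh(x)$ is such a list [1]. For the ReLU $\rho(x)=\max\{0,x\}$, the answer came from logic. Zhang and Bölcskei [3] identified ReLU networks with formulae in many-valued (MV) logic. They then deduced from Chang's completeness theorem [4] that the MV axioms, which have at most three variables, generate all symmetries of ReLU networks [5]. Many networks in use, however, combine rectification with curvature. This raises two questions:

1. For which rectifier networks do local symmetries generate functional equivalence?
2. Where they do not, how many signals must a symmetry involve?

We answer the first question for piecewise analytic building blocks: a complete set of local symmetries exists exactly when all blocks are piecewise linear. In every other case, and for every $k$, we construct a network with seven hidden layers that realizes the zero function but cannot be reduced to zero by symmetries in $k$ variables. We answer the second question, up to an additive constant, for rectifiers with a kink.

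Our starting point is the view of [3] that a network is a formula, and can therefore be evaluated in algebras other than the real numbers. We build algebras in which all local symmetries hold, while a neuron that is dead on $\mathbb R^n$ fires. Incompleteness in the special case of ReLU with exact multiplication is essentially a theorem of Isbell [6] on lattice-ordered rings, and we do not claim it as new. Section IV discusses the relation.

## II. Networks as Formulae

**Definition 2.1.** An *activation* is a continuous function $\mathbb R\to\mathbb R$ with finitely many breakpoints that agrees, on each closed interval they delimit, with a function analytic near that interval. A *block* is an activation or a real-analytic function $\mathbb R^q\to\mathbb R$. It is *curved* if it is not piecewise linear. A *library* $\mathcal L$ is a set of blocks, and $\mathcal U$ is the library of all blocks.

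An *$\mathcal L$-network* is a formula built from variables, real affine maps, and blocks in $\mathcal L$. It is *null* if it realizes the zero function.

Every feedforward computational graph over $\mathcal L$, with skip connections allowed, unfolds into such a formula. Occurrences of blocks are called neurons, and identical subformulae are counted once. The number of hidden layers is the nesting depth of blocks. Multiplication, GELU, and the coordinates of softmax and of layer normalization (with positive regularization constant) are analytic blocks.

**Definition 2.2.** An activation $\varphi$ is a *rectifier* if, for some sign and some affine function $\alpha$, the function $g(t)=\varphi(\pm t)-\alpha(t)$ vanishes for all sufficiently negative $t$ and satisfies $\liminf_{t\to\infty}|g(t)|>0$.

We fix one such $g$. After a translation and a rescaling,
$$g(t)=0\ \text{ for } t\le 0,\qquad g(t)=t^p+O(t^{p+1})\ \text{ as } t\downarrow0, \tag{1}$$
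for an integer $p\ge1$, called the *order*. ReLU, leaky ReLU, SELU, hard-swish, and the clipped ReLU $\sigma(x)=\min\{1,\rho(x)\}$ have order $1$. Squared ReLU and the standard ELU have order $2$.

**Definition 2.3.** A *symmetry of arity $k$* is a pair of networks $\Phi,\Psi$ in $k$ variables that agree on $\mathbb R^k$. It is applied by replacing a subformula $\Phi(\Theta_1,\dots,\Theta_k)$ with $\Psi(\Theta_1,\dots,\Theta_k)$, or conversely, where the $\Theta_j$ are arbitrary networks. A set of symmetries *connects* two networks if finitely many applications turn one into the other. It is *complete* for $\mathcal L$ if it connects all functionally equivalent $\mathcal L$-networks.

We write $\Sigma_k(\mathcal L)$ for the set of all symmetries over $\mathcal L$ of arity at most $k$, together with all those, of any arity, that contain only affine maps and analytic blocks.

This notion of locality is generous. It does not limit the size of a rule, the number of steps, or the size of intermediate networks. It includes all of linear algebra, and all symmetries of softmax attention on its own. A rule with $m$ activation neurons, of whatever fan-in, follows from $\Sigma_{m+1}$, because the difference of its two sides depends on at most $m+1$ linear forms. Every finite list of rules with real parameters lies in some $\Sigma_k$.

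## III. Completeness and Incompleteness of Local Symmetries

**Theorem 3.1.** *For a library $\mathcal L$ containing a rectifier, the following are equivalent:*

1. *$\Sigma_k(\mathcal L)$ is complete for some $k$.*
2. *$\Sigma_3(\mathcal L)$ is complete.*
3. *No block in $\mathcal L$ is curved.*

The implication 2) ⇒ 1) is trivial, and 3) ⇒ 2) is proved in Appendix C. The main implication 1) ⇒ 3) follows from a stronger statement, in which the rules may also use blocks outside $\mathcal L$.

**Theorem 3.2.** *Let $\mathcal L$ contain a rectifier and a curved block, which may coincide. For every $k$, there are $n\in\mathbb N$ and a null $\mathcal L$-network with $n$ inputs, $O(n)$ neurons, and at most seven hidden layers that $\Sigma_k(\mathcal U)$ does not connect to $0$.*

The proof takes three steps and occupies the rest of this section.

*Step 1: Evaluate networks on infinitesimal truth values.*

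A *jet algebra* is a commutative $\mathbb R$-algebra $A=\mathbb R\oplus\mathfrak m$, where $\mathfrak m$ is an ideal with $\mathfrak m^D=0$ for some $D$, together with a total order on $A$ as a real vector space. We require $c+u$ to have the sign of $c$ for all $c\in\mathbb R\setminus\{0\}$ and $u\in\mathfrak m$.

For $h$ analytic near $c\in\mathbb R^q$ and $u\in\mathfrak m^{\times q}$, define $h(c+u)\in A$ by the Taylor series, which terminates. This classical construction [7] respects sums, products, and composition. An activation is evaluated at $a\in A$ by comparing $a$ with the breakpoints and applying the corresponding analytic piece. If $a$ equals a breakpoint, both adjacent pieces give the same value. Every $\mathcal U$-network $\Phi$ thus has a term function $\Phi^A:A^n\to A$.

**Definition 3.3.** A jet algebra is *$k$-consistent* if the following holds for every $a\in\mathfrak m^{\times k}$. Whenever finitely many functions $h_j$, analytic near $0\in\mathbb R^k$, satisfy $h_j(a)>0$, every neighborhood of $0$ contains a real point at which all $h_j$ are positive.

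**Lemma 3.4.** *Every symmetry in $\Sigma_k(\mathcal U)$ holds in every $k$-consistent jet algebra.*

The proof is in Appendix A. By the lemma, networks connected by $\Sigma_k(\mathcal U)$ have the same term function in such an algebra. It therefore suffices to find a $k$-consistent $A$ and a null network $\Phi$ with $\Phi^A\neq0$.

*Step 2: Construct a $k$-consistent algebra that solves an unsolvable system.*

We use the Positivstellensatz [8] with a degree bound.

**Theorem 3.5** ([9])**.** *For all $k,D,s$ there is $B\ge D$ with the following property. Let at most $s$ polynomials $f_i\in\mathbb R[X_1,\dots,X_k]$ of degree at most $D$ be given, and suppose that no real point makes all of them positive. Then*
$$\pi_0+\sum_{l\ge1} q_l^2\pi_l=0, \tag{2}$$
*where the $q_l$ are polynomials, the $\pi_l$ are possibly empty products of the $f_i$ with repetitions allowed, and every summand has degree at most $B$.*

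Let $p$ be the order of the rectifier. Put $D=8p+10$ and $K=\binom{k+D}{D}$, and let $B$ be the bound for $(k,D,K^2)$. Put $\Delta=BD$ and $N=4\Delta+1$.

Consider the grid $(\mathbb Z/N)^2$, with an edge from each vertex to its right neighbor and one to its upper neighbor. Denote the edge set by $E$. Introduce the $n=4N^2+1$ variables $w$ and $z_e,\bar z_e$, $e\in E$, jointly written $Z=(Z_1,\dots,Z_n)$.

Let $\mathrm{in}_v$ and $\mathrm{out}_v$ be the products of the $z_e$ over the two edges entering and leaving $v$, respectively. Fix a vertex $o$, and set $\kappa_o=2$ and $\kappa_v=1$ for $v\neq o$. Our system is
$$z_e\bar z_e=w^2\ \text{ for all } e,\qquad \mathrm{in}_v=\kappa_v\,\mathrm{out}_v\ \text{ for all } v. \tag{3}$$
It has no real solution with $w\neq0$, because $\prod_v\mathrm{in}_v=\prod_v\mathrm{out}_v$. We now show that polynomials of degree at most $\Delta$ cannot detect this.

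For a real function $c$ on the vertices, let $(\nabla c)_e=c_{\mathrm{head}(e)}-c_{\mathrm{tail}(e)}$. Let $G\subset\mathbb R^E$ be the space of all such gradients. Suppose that $d=\nabla c$ has fewer than $N$ nonzero entries. Then $d$ vanishes along some row and some column of the grid. Since every row meets every column, $c$ takes one common value $c_\infty$ on all rows along which $d$ vanishes. The number
$$\nu(d)=c_o-c_\infty$$
depends only on $d$. If $d,d'\in G$ together have fewer than $N$ nonzero entries, they vanish along a common row, and hence
$$\nu(d+d')=\nu(d)+\nu(d'). \tag{4}$$
For the indicator function $1_v$ of a vertex, we have $2^{\nu(\nabla 1_v)}=\kappa_v$.

For a monomial $\mu$ in $Z$, let $\chi(\mu)\in\mathbb Z^E$ record the exponent of $z_e$ minus that of $\bar z_e$. The *class* of $\mu$ is
$$(\deg\mu,\ \chi(\mu)+G)\in\mathbb Z\times(\mathbb R^E/G).$$
Choose any total vector space order on $\mathbb R^E/G$, and order the classes lexicographically, degree first. Classes add under multiplication of monomials, and addition preserves their order.

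For monomials of the same class and of degree at most $\Delta$, set
$$[\mu:\mu']=2^{\nu(\chi(\mu)-\chi(\mu'))}.$$
The argument of $\nu$ has at most $2\Delta$ nonzero entries. Since $4\Delta<N$, it follows from (4) that
$$[\mu:\mu'][\mu':\mu'']=[\mu:\mu''],\qquad [\mu\lambda:\mu'\lambda']=[\mu:\mu'][\lambda:\lambda']$$
whenever all brackets are defined.

Choose a monomial $\mu_\gamma$ in each class $\gamma$ of degree at most $\Delta$ that contains one. For a polynomial $P=\sum_\mu P_\mu\mu$, put
$$P\langle\gamma\rangle=\sum_{\mu\text{ of class }\gamma}P_\mu\,[\mu:\mu_\gamma].$$
The two bracket identities give
$$(PQ)\langle\gamma\rangle=\sum_{\gamma'+\gamma''=\gamma}[\mu_{\gamma'}\mu_{\gamma''}:\mu_\gamma]\;P\langle\gamma'\rangle\,Q\langle\gamma''\rangle. \tag{5}$$

For $\deg P\le\Delta$, let $\operatorname{sgn}P$ be the sign of $P\langle\gamma\rangle$ at the least class where it is nonzero, and $0$ if there is no such class. A polynomial of sign $1$ plus a polynomial of sign $0$ or $1$ has sign $1$. Since the brackets are positive, (5) also yields
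$$\operatorname{sgn}(PQ)=\operatorname{sgn}P\cdot\operatorname{sgn}Q\qquad\text{if }\deg P+\deg Q\le\Delta. \tag{6}$$

Let $J$ consist of the polynomials with $P\langle\gamma\rangle=0$ for all classes of degree below $D$. By (5), $J$ is an ideal. Order $A=\mathbb R[Z]/J$ by the sign of the first nonzero coefficient $P\langle\gamma\rangle$. This is a jet algebra with $\mathfrak m^D=0$. The equations (3) hold in $A$, and $w^j>0$ for $j<D$.

**Lemma 3.6.** *The algebra $A$ is $k$-consistent.*

*Proof.* Let $a\in\mathfrak m^{\times k}$, and represent its entries by polynomials $\tilde a_i$ of degree below $D$. Let $V$ be the $K$-dimensional space of polynomials of degree at most $D$ in $X_1,\dots,X_k$. Call $f\in V$ *positive at $a$* if $f(a)>0$ in $A$. In that case $\operatorname{sgn}f(\tilde a)=1$, because classes of degree below $D$ precede all others.

First, any collection of at most $K^2$ polynomials positive at $a$ is simultaneously positive at a real point. Otherwise, substitute $\tilde a$ into (2). All degrees remain at most $BD=\Delta$. By (6), the first summand has sign $1$ and the others have sign $0$ or $1$. Their sum then has sign $1$, although it is the zero polynomial.

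Next, the same holds for any finite collection. Gaussian elimination provides a basis $f_1,\dots,f_K$ of $V$ such that $f_1(a),\dots,f_r(a)$ are positive with strictly increasing leading classes, and $f_j(a)=0$ for $j>r$. For every $M>0$, the polynomials
$$f_i\quad\text{and}\quad f_i\pm Mf_j,\qquad i\le r,\ \ i<j\le K,$$
are positive at $a$, and there are at most $K^2$ of them. They are therefore positive at a common real point. Every polynomial positive at $a$ has the form $\lambda_if_i+\sum_{j>i}\lambda_jf_j$, with $i\le r$ and $\lambda_i>0$. It is positive at that point once $M>\sum_{j>i}|\lambda_j|/\lambda_i$. One choice of $M$ serves any finite collection.

Finally, let the $h_j$ be as in Definition 3.3, with Taylor polynomials $T_j$ of degree below $D$. Choose $C$ such that $|h_j-T_j|\le C\|X\|_2^D$ near $0$. Since $D$ is even, the functions
$$T_j-C\|X\|_2^D\quad\text{and}\quad\eta^2-\|X\|_2^2$$
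belong to $V$. They are positive at $a$ for every $\eta>0$. For small $\eta$, a real point making them positive lies within distance $\eta$ of $0$ and makes all $h_j$ positive. ∎

*Step 3: Turn the system into a dead neuron.*

Let $\varepsilon=1/(10N^2)$ and
$$F=\sum_e(z_e\bar z_e-w^2)^2+\sum_v(\mathrm{in}_v-\kappa_v\mathrm{out}_v)^2.$$
We claim that
$$F\ge\varepsilon^2w^8\qquad\text{on }[-1,1]^n. \tag{7}$$
At a point violating (7), we have $w\ne0$, and every residual in $F$ has modulus below $\varepsilon w^4$. It follows that $|z_e|\ge|z_e\bar z_e|>w^2/2$, so that $|\mathrm{out}_v|>w^4/4$. Hence $\mathrm{in}_v/\mathrm{out}_v>\kappa_v(1-4\varepsilon)$. Multiplying over $v$ gives
$$1>2(1-4\varepsilon)^{N^2}\ge 6/5,$$
a contradiction.

The library need not be able to multiply exactly. The following substitute is proved in Appendix B.

**Lemma 3.7.** *Let $\mathcal L$ contain a rectifier and a curved block.*

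1. *For every $L\ge3$, there is a network $S_L$ with one hidden layer and $S_L(u)=u^2+O(u^L)$ as $u\to0$.*
2. *For every $\eta>0$, there is a network $\theta:\mathbb R\to[-\eta,\eta]$ with two hidden layers, $\theta(0)=0$, and $\theta'(0)\neq0$.*

*In both networks, no neuron sits at a breakpoint when $u=0$.*

Consider the polynomial
$$f=\varepsilon^2w^8-F-\sum_{j=1}^nZ_j^{16}.$$
Using $4uv=(u+v)^2-(u-v)^2$, compute it by linear maps and $O(n)$ squarings arranged in four layers. Replace every squaring by $S_D$, and call the resulting network $\hat f$. All intermediate quantities vanish at $0$, so $\hat f=f+O(\|Z\|^D)$.

By (7), $f\le-\sum_jZ_j^{16}$ on $[-1,1]^n$. Since $D>16$, we obtain $\hat f\le0$ on some cube $[-\eta,\eta]^n$. With $\theta$ chosen for this $\eta$, it follows from (1) that
$$\Phi(x)=g\big(\hat f(\theta(x_1),\dots,\theta(x_n))\big) \tag{8}$$
vanishes on all of $\mathbb R^n$. This network has $O(n)$ neurons and at most seven hidden layers.

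Now evaluate it in $A$. The function $\theta$ has an analytic inverse near $0$, so we may put $a_j=\theta^{-1}(Z_j)\in\mathfrak m$. Then $\theta^A(a_j)=Z_j$. Since $\mathfrak m^D=0$ and $F=0$ in $A$,
$$\hat f^A(Z)=\varepsilon^2w^8-\sum_jZ_j^{16}>0.$$
The last neuron is therefore active, and (1) gives
$$\Phi^A(a)=\varepsilon^{2p}w^{8p}+\text{terms of higher degree}.$$
This is nonzero because $8p<D$. Lemmas 3.4 and 3.6 now complete the proof of Theorem 3.2. ∎

## IV. Existing Results on Symmetries and Their Axiomatization

The study of network symmetries goes back to Sussmann [10] and Fefferman [11]. The affine symmetries of Vlačić and Bölcskei [1] have arity one. They are complete for tanh-type nonlinearities but not for ReLU, where the gap is closed on bounded domains by the MV axioms [5]. Theorem 3.2 shows that, in the presence of curvature, no increase of the arity closes the gap. Other recent work treats shallow or generic ReLU networks [12]–[14].

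The closest precedents are algebraic. Henriksen and Isbell [15] found a totally ordered ring with nilpotent elements that violates an identity of $(\mathbb R,+,\cdot,\max)$. Isbell [6] proved that these identities have no basis in finitely many variables. The phenomenon carries over to MV logic with a product connective [16]. The use of ordered nilpotent algebras as countermodels, built from incompatible comparisons of monomials, is due to these authors.

Their results do not yield Theorem 3.1, since the lack of a basis need not persist when operations are added or removed. Networks built from ELU, or from ReLU and softmax, grow at most linearly and cannot realize multiplication. Networks built from ELU or squared ReLU are differentiable and cannot realize the maximum. Moreover, a rectifier of order $p$ detects a violated inequality only if the $p$-th power of the violation is nonzero. This is why Step 2 keeps the degree of (7) fixed as $k$ grows.

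Assigning locally consistent values to an unsolvable binomial system on a graph is an idea from proof complexity, see Grigoriev [17]. Step 2 combines it with a total order, which is needed to evaluate rectifiers.

## V. Kinks Force Symmetries of Almost Full Arity

An equivalence between networks with $n$ inputs is itself a symmetry of arity $n$. For rectifiers of order one, this trivial bound is nearly optimal.

**Theorem 5.1.** *Let $\mathcal L$ contain a rectifier of order $1$ and a curved block. For every even $n\ge10$, there is a null $\mathcal L$-network with $n$ inputs, $O(n)$ neurons, and at most six hidden layers that $\Sigma_{n-3}(\mathcal U)$ does not connect to $0$.*

The proof is guided by one example. Let $m=n/2$, let $z=(x_v,y_v)_{v\in\mathbb Z/m}$, and put
$$q_v=x_{v-1}y_{v-2}-x_vy_v.$$
Since $\prod_vx_{v-1}y_{v-2}=\prod_vx_vy_v$, we have
$$\min_v\min\{x_v,\,y_v,\,q_v\}\le0\qquad\text{on }\mathbb R^n. \tag{9}$$
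We construct an $(n-3)$-consistent jet algebra in which (9) fails.

### A. The algebra

Regard $x_v$ as an edge from $v$ to $v+1$, and $y_v$ as an edge from $v$ to $v+2$. Then $q_v=\mathrm{in}_v-\mathrm{out}_v$. Let $G$ be the gradient space of this graph.

A gradient has $x$-entries $d_v$, with $\sum_vd_v=0$, and $y$-entries $d_v+d_{v+1}$. Suppose that it is nonzero and has at most four nonzero entries. At least two of the $d_v$ are nonzero and, since $m\ge5$, at least one vanishes. Each maximal cyclic run of nonzero $d_v$ contributes two nonzero $y$-entries at its ends. There is hence a single run, of length two, and the gradient is a multiple of some $\nabla1_v$.

Consequently, two distinct monomials, both of degree one or both of degree two, have exponent difference in $G$ only if they are the two monomials of some $q_v$. Choose $\omega\in G^\perp$ orthogonal to none of the other such differences, and consider the curve $z_e(\tau)=\tau^{\omega_e}$, $\tau>0$. No nonzero linear form vanishes on this curve. The quadratic forms vanishing on it constitute the space $W=\operatorname{span}\{q_v\}$.

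Let $A$ be the quotient of $\mathbb R[z]$ by all cubic monomials and all differences $q_v-q_0$. The $q_v$ are linearly independent, so their common image $s$ is nonzero. Write an element of $A$ as $c+\ell+q$, with parts of degree $0$, $1$, and $2$. Give it the sign, for small $\tau$, of the first of
$$c,\qquad\ell(z(\tau)),\qquad q(z(\tau))$$
that is not identically zero. If all three vanish, the element is a multiple of $s$, and we declare $s>0$. This defines a jet algebra in which $0<s<z_e$ for all $e$.

### B. Consistency

Let $k=n-3$ and $a\in\mathfrak m^{\times k}$. Represent $a_j$ as $\ell_j+R_j$, with $\ell_j$ linear and $R_j$ quadratic. Let $H$ be the span of the products $\ell_i\ell_j$. Every quadratic form in $H$ has rank at most $n-3$.

If all $c_v$ are nonzero, the matrix of $\sum_vc_vq_v$ is an adjacency matrix, with nonzero weights, of the cycle $x_0,y_0,x_1,y_1,\dots$. A vector in its kernel is determined by two consecutive entries, so its rank is at least $n-2$. Thus $H\cap W$ is covered by the finitely many hyperplanes $\{c_v=0\}$. It therefore lies in one of them, say $\{c_{v^*}=0\}$.

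Take finitely many linear and quadratic forms that are positive in $A$. We claim that there are a point $z\in\mathbb R^n$ and a linear functional $\lambda$ on quadratic forms such that:

- the given linear forms are positive at $z$;
- $\lambda$ is positive on the given quadratic forms;
- $\lambda(q)=q(z)$ for all $q\in H$.

Choose $z^0=z(\tau)$ with $\tau$ so small that all given forms outside $W$ are positive at $z^0$. The derivative of $q_v$ at $z^0$ in direction $\xi$ is
$$\partial_\xi q_v=\mathrm{out}_v(z^0)\sum_e(\nabla1_v)_e\,\xi_e/z^0_e.$$
The graph is connected, so the vectors $\nabla1_v$, $v\neq v^*$, are linearly independent. We can therefore choose $\xi$ with $\partial_\xi q_v=1$ for all $v\ne v^*$.

The functional $q=\sum_vc_vq_v\mapsto\sum_vc_v-\partial_\xi q$ on $W$ vanishes on $H\cap W$. Extend it to a linear functional $\lambda_1$ on all quadratic forms that vanishes on $H$, and set
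$$z=z^0+\delta\xi,\qquad\lambda(q)=q(z)+\delta\lambda_1(q).$$
For $q\in W$, we get $\lambda(q)=\delta\sum_vc_v+O(\delta^2)$, while the image of $q$ in $A$ is $(\sum_vc_v)s$. The claim follows for small $\delta>0$.

Now let $h$ be analytic near $0$, with homogeneous Taylor terms $h_0,h_1,h_2,\dots$. Then $h(a)$ is represented by $h_0+L_h+Q_h$, where $L_h=h_1(\ell)$ and $Q_h=h_1(R)+h_2(\ell)$. Along the real curve $X_j(t)=t\,\ell_j(z)+t^2\lambda(R_j)$, we have
$$h(X(t))=h_0+t\,L_h(z)+t^2\lambda(Q_h)+O(t^3),$$
because $h_2(\ell)\in H$. Given finitely many $h$ with $h(a)>0$, apply the claim to those $L_h$ and $Q_h$ that are positive in $A$. Then all $h(X(t))$ are positive for small $t>0$. Hence $A$ is $(n-3)$-consistent.

### C. The network

Compute $q_v-\sum_ez_e^4$ with two layers of squarings, and replace each squaring by $S_5$. The resulting networks $\hat q_v$ satisfy $\hat q_v\le q_v$ near $0$, and they evaluate to $s$ in $A$. Put
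$$\hat f=\hat q_0-2\sum_vg(\hat q_0-\hat q_v)-2\sum_eg(\hat q_0-z_e).$$
Since $p=1$, we have $2g\ge\rho$ near $0$. The identity $u-\rho(u-u')=\min\{u,u'\}$ and (9) then give $\hat f\le0$ near $0$.

With this $\hat f$, the network (8) is null and has $O(n)$ neurons and at most six hidden layers. In $A$, however, $\hat f^A(z)=s$ and $g^A(s)=s\neq0$. Evaluating at $a_e=\theta^{-1}(z_e)$ and applying Lemma 3.4 proves Theorem 5.1. ∎

## VI. Extensions and Limitations

### A. Arbitrary functions

Let $\Phi$ be one of our null networks, and let $\Psi$ be any network with the same inputs. The networks $\Psi+t\Phi$, $t\in\mathbb R$, are functionally equivalent but take pairwise different values in $A$. Every realizable function of these inputs therefore has uncountably many realizations, no two of which are connected by the symmetries in question.

### B. Bounded domains

The calculus of [5] works on the unit cube, and our lower bounds persist in that setting. Translate $\Phi$ so that the real part of the evaluation point $a$ is the center of the cube. Then $\sigma^A(a_i)=a_i$, so we may additionally allow every input variable $x_i$ to be exchanged with $\sigma(x_i)$.

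A rule valid only on $[0,1]^k$ becomes a symmetry of arity $k$ when its variables are passed through $\sigma$. It may thus be applied to any subnetworks $\Theta_j$ that have already been connected to $\sigma(\Theta_j)$. None of these steps changes $\Phi^A(a)$.

### C. Limitations

Libraries without a rectifier, such as GELU alone, are not covered. Our null networks have special weights, so the results do not conflict with generic identifiability. For order $p\ge2$, the input dimension in Theorem 3.2 inherits the very large bound of [9], and we do not know whether Theorem 5.1 extends to this case.

Finally, the results concern replacement rules and do not exclude other modes of inference. For MV logic with a product, for example, inferring $\Phi=0$ from $\Phi^2=0$ restores completeness [16], [18].

## Appendix A: Proof of Lemma 3.4

Symmetries containing only affine maps and analytic blocks hold because Taylor evaluation respects composition. For the others, subtract the two sides and translate the inputs. It then suffices to prove $\Phi^A(a)=0$ for a null network $\Phi$ in $k$ variables and $a\in\mathfrak m^{\times k}$.

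Call a neuron *critical* if its input at $0\in\mathbb R^k$ is a breakpoint. A *selection* $\beta$ assigns one of the two adjacent analytic pieces to each critical neuron. All other neurons keep the piece they use at $0$. Under $\beta$, the output becomes a function $\Phi^\beta$ analytic near $0$. So does the input of each critical neuron $v$ minus its breakpoint, which we denote by $h_v^\beta$. This function depends only on the choices made at neurons preceding $v$.

Choose an open ball $U$ around $0$ on which all these functions are analytic. Shrink it so that the true input of each neuron stays within the pieces containing its value at $0$.

Let $d_v\in\mathfrak m$ be the input of $v$ minus its breakpoint in the evaluation of $\Phi^A(a)$. Call $\beta$ *admissible* if it selects the right piece whenever $d_v>0$ and the left piece whenever $d_v<0$. If $d_v=0$, both pieces give the same value in $A$. Induction over the neurons therefore shows, for all admissible $\beta$, that
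$$h_v^\beta(a)=d_v,\qquad\Phi^\beta(a)=\Phi^A(a).$$

By $k$-consistency, there is a nonempty open set $O\subset U$ on which $h_v^\beta$ has the sign of $d_v$, for all admissible $\beta$ and all $v$ with $d_v\neq0$.

For $x\in O$, follow the real evaluation of $\Phi(x)$ in topological order. If the pieces used so far extend to an admissible selection, the definition of $O$ shows that this remains true after the next neuron. Hence $0=\Phi(x)=\Phi^\beta(x)$ for some admissible $\beta$.

The product of the finitely many admissible $\Phi^\beta$ thus vanishes on $O$. By the identity theorem, one factor vanishes on all of $U$. For this factor, $\Phi^A(a)=\Phi^\beta(a)=0$. ∎

## Appendix B: Proof of Lemma 3.7

1\) We use finite differences, as is customary in approximation theory [19]. Restrict the curved block to a suitably parametrized line. This gives a single neuron $\psi(u)$ that is not at a breakpoint for $u=0$ and has $\psi''(0)\ne0$.

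The Vandermonde matrix is invertible. Hence there are $c_0,\dots,c_{L-1}$ such that $\sum_jc_jj^i$ equals $2/\psi''(0)$ for $i=2$ and vanishes for all other $i\in\{0,\dots,L-1\}$. Take $S_L(u)=\sum_jc_j\psi(ju)$.

2\) By (1), there is $b>0$ such that $(0,2b)$ contains no breakpoint of $g$ and no zero of $g'$. The function $g$ has constant sign for large arguments, so it is bounded from below or from above. Choose the sign for which $b\pm g$ is bounded from above. Then $\theta_0(t)=g(b\pm g(t))$ is bounded, because $g$ is continuous and vanishes on $(-\infty,0]$.

For small $t_0>0$, both $t_0$ and $b\pm g(t_0)$ lie in $(0,2b)$, so $\theta_0'(t_0)\neq0$. Take $\theta(u)=\delta\,(\theta_0(t_0+u)-\theta_0(t_0))$ with $\delta>0$ sufficiently small. ∎

## Appendix C: The Piecewise Linear Case of Theorem 3.1

Assume that no block is curved. By Birkhoff's completeness theorem [20], a set of symmetries connects two networks if they agree in every algebra satisfying these symmetries. Let $A$ satisfy $\Sigma_3(\mathcal L)$. It is a real vector space with a distinguished element $1$. We must show that every null network vanishes on $A$.

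*Reduction to $\rho$ or $\sigma$.* If $g$ is unbounded, replace it with $g(t)-g(t-1)$. After rescaling, $g=0$ on $(-\infty,0]$, $g=1$ on some interval $[T,\infty)$, and $g$ has nonzero slope just to the right of $0$.

Rescaled copies of $g$ realize $\rho$ on any bounded interval. Bounded networks are therefore closed under $\min$, $\max$, and $\sigma$. Rescaling around an interior point of a sloped piece gives a bounded network $\iota$ with $\iota(t)=t$ for $|t|\le T+1$. Checking the intervals delimited by $-T,0,1,T+1$ shows that
$$\sigma(t)=\min\big\{\sigma(g(t+T)),\ \max\{\sigma(g(t-1)),\,\sigma(\iota(t))\}\big\}.$$
Thus $\sigma$ is realized by an $\mathcal L$-network.

Every activation in $\mathcal L$ is the sum of an affine function, a multiple $c\rho$, and a linear combination of functions $\sigma(at+b)$. If some $c$ is nonzero, $\rho$ is realized as well. Analytic blocks in $\mathcal L$ are affine. The identities expressing these facts belong to $\Sigma_1(\mathcal L)$, so we may assume $\mathcal L=\{\rho\}$ or $\mathcal L=\{\sigma\}$.

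We use two standard facts.

(a) Every nonzero element of a vector lattice has nonzero image under some linear lattice homomorphism to a totally ordered real vector space [21].

(b) A null ReLU network vanishes on every totally ordered real vector space with a distinguished element $1\ge0$.

To verify (b), replace each bias $b$ with $by$. The resulting network vanishes on the reals for $y\ge0$, by homogeneity and continuity. A counterexample in an ordered space would solve a finite system of homogeneous linear inequalities recording $y\ge0$, the signs of the neuron inputs, and a nonzero output. By Fourier–Motzkin elimination, this system would also have a real solution.

*Case 1: $\mathcal L=\{\rho\}$.* This case is classical. Put $u\vee v=u+\rho(v-u)$. The vector lattice axioms have at most three variables, so $A$ is a vector lattice, with $\rho(u)=u\vee0$ and $1\ge0$. Apply (a) and (b).

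*Case 2: $\mathcal L=\{\sigma\}$.* Let $\sigma_M(u)=2M\sigma((u+M)/2M)-M$ be clipping to $[-M,M]$, and let $A_b=\bigcup_{M\ge1}\sigma_M(A)$. Symmetries of arity at most two show that $A_b$ is a subspace containing $1$ and $\sigma(A)$.

For $b\in A_b$, define $b^+=M\sigma(b/M)$, which is independent of $M$ for large $M$. Each vector lattice axiom, written for clipped variables, is a symmetry of arity at most three. Hence $A_b$ is a vector lattice. For the same reason, it satisfies every real inequality between bounded networks in at most three variables.

Let $\Phi$ be null. It is a linear function of its inputs plus an affine combination of $\sigma$-neurons. The linear part must vanish, since the rest is bounded. Thus $b=\Phi^A(a)$ belongs to $A_b$ for every $a$. Suppose that $b\ne0$, and choose a homomorphism $\pi$ on $A_b$ as in (a), with $\pi(b)\neq0$.

Declare $u\in A$ nonnegative if $\pi(\sigma(-u))=0$. The relations
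$$\sigma(u)\wedge\sigma(-u)=0,\qquad 0\le\sigma(u+v)\le\sigma(u)+\sigma(v),\qquad\sigma(tu)\le\max\{1,t\}\,\sigma(u)\quad(t\ge0)$$
show that this defines a total preorder compatible with the vector space structure. Let $\bar A$ be the associated totally ordered quotient. The quotient map turns $\sigma$ into clipping to $[0,1]$:

- For $u\le0$, use $\sigma(\sigma(u))=\sigma(u)$ and $\sigma(-\sigma(u))=0$.
- For $u\ge1$, use $\sigma(u)=1-\sigma(1-u)$ and the preceding case.
- For $0\le u\le1$, use $\sigma(u-\sigma(u))=\sigma(u-1)$ and $\sigma(\sigma(u)-u)=\sigma(-u)$.

Clipping equals $\rho(u)-\rho(u-1)$, so (b) shows that $b$ vanishes in $\bar A$. This means that $\pi(\sigma(b))=\pi(\sigma(-b))=0$. But $|b|\le M(\sigma(b)+\sigma(-b))$ for large $M$. Hence $\pi(b)=0$, a contradiction. ∎
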